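# SUPERLINEAR GROWTH IN THE PRIMAL LOWER-NICE PROPERTY AND THE INTEGRATION OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A primal lower-nice function is supported, at each subgradient $x^*$, by a quadratic whose size is at most linear in $\|x^*\|$. We allow the size to be $\psi(\|x^*\|)$, with $\psi$ positive and nondecreasing, and find exactly when all such functions are locally determined up to a constant by their subdifferential. Here the subdifferential is Clarke's, or any one between the proximal and the Clarke subdifferential that obeys a fuzzy sum rule. For determination on a whole neighborhood of a point, the condition is $\liminf_{s\to\infty}\psi(s)/s<\infty$. For determination near the point on each sublevel set, it is $\int^\infty s\,ds/\psi(s)=\infty$. Both statements hold in every nonzero Banach space. If the competing function must satisfy the same support inequality, the second condition is unchanged in every infinite-dimensional space, but in finite dimensions it weakens to $\int^\infty ds/\sqrt{\psi(s)}=\infty$.

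## INTRODUCTION

Primal lower-nice functions were introduced by Poliquin [14] as a class of nonconvex, extended real-valued functions that can be recovered locally, up to an additive constant, from their subgradients. Their main source is composition. Combari, Elhilali Alaoui, Levy, Poliquin and Thibault [4] showed in Banach spaces that a lower semicontinuous convex function composed with a $C^{1,1}$ mapping is primal lower-nice under Robinson's qualification condition. They single out, as the essential feature of the definition, the linear dependence of the supporting quadratic on the subgradient. We ask how much of this linearity is needed for integration.

Fix a nondecreasing function $\psi:[0,\infty)\to(0,\infty)$. We call a lower semicontinuous function $f$ on a Banach space $X$ *$\psi$-lower nice* on an open set $U$ if

$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-\tfrac12\psi(\|x^*\|)\|x'-x\|^2 \tag{1}$$

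for all $x,x'\in U$ and $x^*\in\partial f(x)$. The primal lower-nice property corresponds to $\psi(s)=c(1+s)$. Adding two instances of (1) gives

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\psi(s)\|x_1-x_2\|^2\quad\text{whenever }\|x_1^*\|,\|x_2^*\|\le s, \tag{2}$$

for $x_i\in U$ and $x_i^*\in\partial f(x_i)$.

For extended real-valued functions there are two natural local conclusions. We say that $f$ and $g$ *agree near $\bar x$* if $g=f+\kappa$ on a neighborhood of $\bar x$ for some $\kappa\in\mathbb R$. They *agree near $\bar x$ at bounded levels* if there is $\kappa\in\mathbb R$ such that, for each $\ell\in\mathbb R$, the equality $g=f+\kappa$ holds at all points sufficiently close to $\bar x$ where $\min(f,g)\le\ell$. The two notions coincide if $f$ is finite and continuous at $\bar x$.

The answer involves three successively weaker conditions:

$$\text{(Lin)}\ \ \liminf_{s\to\infty}\frac{\psi(s)}s<\infty,\qquad \text{(Nag)}\ \ \int_1^\infty\frac{s\,ds}{\psi(s)}=\infty,\qquad \text{(KO)}\ \ \int_1^\infty\frac{ds}{\sqrt{\psi(s)}}=\infty .$$

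The second is Nagumo's condition from the theory of boundary value problems [12], and the third is an integral of Keller–Osserman type. Let $f$ be $\psi$-lower nice near $\bar x\in\operatorname{dom}f$, and let $g$ be lower semicontinuous with $\partial g=\partial f$ near $\bar x$. For the subdifferentials described in Section 1, Theorem 2.9 shows that the following conditions are necessary and sufficient for the conclusion to hold for all such pairs.

| Conclusion | $g$ arbitrary | $g$ also $\psi$-lower nice, $\dim X=\infty$ | $g$ also $\psi$-lower nice, $0<\dim X<\infty$ |
|---|---|---|---|
| agreement near $\bar x$ | (Lin) | (Lin) | (Lin) |
| agreement at bounded levels | (Nag) | (Nag) | (KO) |

At bounded levels, then, the critical growth is slightly more than quadratic, and it detects whether $X$ is finite-dimensional. For $\psi(s)=(1+s)^2\log^a(e+s)$, condition (Nag) means $a\le1$ and (KO) means $a\le2$.

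For linear $\psi$, integration was established in finite dimensions in [14], and in Hilbert spaces by Thibault and Zagrodny [15]; see also [1]. The closest earlier result is that of Ivanov, Konstantinov and Zlateva [8], who proved that two primal lower-nice functions on a Banach space with the same subdifferential differ locally by a constant. Other determination theorems, such as those of Lassonde [10], argue along line segments, of which the domain of a $\psi$-lower nice function need not contain any. Inequalities like (1) and (2) with nonlinear growth go back to the work of Degiovanni, Marino and Tosques [5] on evolution equations in Hilbert spaces, where quadratic growth already has a special role. We know of no earlier determination of the growth that integration permits.

Our proof compares $f$ and $g$ along a discrete steepest descent, that is, a minimizing movement in the sense of De Giorgi. The use of descent and slopes to determine functions is known, for example from [13] and [8]. The main point here is to keep the subgradients bounded along the descent. This follows from (2) under (Nag), and from (1) under (KO). Under (Nag), all descents that start close to $\bar x$ below a given level can be joined to one another. Under (KO) they may end in different valleys, and compactness is needed to compare these.

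## 1. PRELIMINARIES

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, and functions take values in $\mathbb R\cup\{+\infty\}$. Let $U\subset X$ be open and $T\subset U\times X^*$. We write $\operatorname{dom}T$ for the projection of $T$ to $X$, and we call $T$ *$\psi$-hypomonotone* if (2) holds for all $(x_i,x_i^*)\in T$. For a convex function $h$, the symbol $\partial h$ has its usual meaning.

**1.1. Definition.** A lower semicontinuous function $f$ is a *potential* of $T$ if the following holds. Whenever $h:X\to\mathbb R$ is convex and continuous and $f+h$ has a finite local minimum at $x\in U$, there are $(x_n,x_n^*)\in T$ and $z_n\in X$ with
$$x_n\to x,\qquad z_n\to x,\qquad f(x_n)\to f(x),\qquad \operatorname{dist}(-x_n^*,\partial h(z_n))\to0 .$$

If $f$ and $g$ are potentials of $T$, so is $f\wedge g:=\min(f,g)$. Indeed, a local minimum $x$ of $f\wedge g+h$ with $f(x)\le g(x)$ is a local minimum of $f+h$. Along the resulting sequence, $(f\wedge g)(x_n)\to f(x)$ by lower semicontinuity.

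We call a subdifferential $\partial$ on $X$ *admissible* if every lower semicontinuous $f$ is a potential of the graph of $\partial f$ and satisfies $\partial_pf\subset\partial f\subset\partial_Cf$. Here $\partial_p$ and $\partial_C$ are the proximal and Clarke subdifferentials. The first requirement is the fuzzy sum rule at a minimum. Thus the Clarke subdifferential is admissible on every Banach space [2], the Fréchet and limiting subdifferentials on Asplund spaces [7], and the proximal subdifferential on Hilbert spaces [3]. From now on $\partial$ is admissible.

Two consequences of the inclusions will be used in the counterexamples. If $\operatorname{epi}f$ coincides near $(x,f(x))$ with the epigraph of a lower semicontinuous convex function $f_0$, then $\partial f(x)=\partial f_0(x)$. If $(0,-1)$ lies in the Clarke tangent cone to $\operatorname{epi}f$ at $(x,f(x))$, then $\partial f(x)=\emptyset$.

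**1.2. Lemma.** *Let $f$ be a potential of $T$.*

(a) *Let $f$ be bounded below on a closed ball $B\subset U$, and let $h$ be convex and Lipschitz on bounded sets. Suppose that $\mu=\inf_B(f+h)$ is finite and has a minimizing sequence $(v_n)$ in a smaller concentric ball. Then there are $(y_n,y_n^*)\in T$ and $z_n\in X$ with*
$$\|y_n-v_n\|\to0,\quad \|z_n-v_n\|\to0,\quad (f+h)(y_n)\to\mu,\quad \operatorname{dist}(-y_n^*,\partial h(z_n))\to0 .$$

(b) *Every $x\in U\cap\operatorname{dom}f$ is a limit of points $x_n\in\operatorname{dom}T$ with $f(x_n)\to f(x)$.*

*Proof.* (a) Ekeland's principle [6] gives $\varepsilon_n\to0$ and points $v_n'$ within $\varepsilon_n$ of $v_n$ such that $(f+h)(v_n')\to\mu$ and $v_n'$ minimizes $f+h+\varepsilon_n\|\cdot-v_n'\|$ on $B$. For large $n$ these points are interior to $B$. Apply Definition 1.1 and the sum rule of convex analysis.

(b) Take a small ball about $x$ on which $f\ge f(x)-\varepsilon$, and apply (a) with $h=K\|\cdot-x\|$ for large $K$. $\square$

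Since $\psi$ is monotone, (Nag) is equivalent to $\sum_k4^k/\psi(2^k)=\infty$, and (KO) is equivalent to $\sum_k2^k/\sqrt{\psi(2^k)}=\infty$. Hence (Lin) implies (Nag), which implies (KO).

## 2. MAIN RESULT

In the first five lemmas, $f$ and $g$ are potentials of the same set $T\subset U\times X^*$, and $\bar x\in U\cap\operatorname{dom}f$. We assume one of the following.

**(I)** $T$ is $\psi$-hypomonotone and (Nag) holds.

**(II)** Both $f$ and $g$ are finite on $\operatorname{dom}T$ and satisfy (1) for all $(x,x^*)\in T$ and $x'\in U$, and (KO) holds.

In case (II), too, $T$ is $\psi$-hypomonotone. By lower semicontinuity we may fix $R>0$ and $m\in\mathbb R$ such that $B_2:=B(\bar x,2R)\subset U$ and $f,g\ge m$ on $B_2$. Put $B_1=B(\bar x,R)$.

We first recover a subgradient inequality from (2). For linear growth, results of this kind are in [14], [11] and [9].

**2.1. Lemma.** *For all $s>0$ and $L\in\mathbb R$ there are $\delta,C>0$ with the following property. Let $(x,x^*)\in T$, $x\in B_1$ and $\|x^*\|\le s$, and suppose that $f(z_0)\le L$ for some $z_0\in B_2\cap B(x,\delta)$. Then*
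$$f(z)\ge f(x)+\langle x^*,z-x\rangle-C\|z-x\|^2\qquad(z\in B_2).$$
*In particular $f(x)<\infty$. The same holds for $g$.*

*Proof.* Only case (I) needs proof. Put $M=L+1-m+3Rs$ and $r_k=\min\{R/2,\,2^{k-1}/\psi(2^{k+2})\}$. Fix $k_0$ with $2^{k_0}\ge s+1$. By (Nag) there is $N\ge k_0$ with $\sum_{k=k_0}^N2^kr_k>M$. Set
$$C=\max\{\psi(2^{N+3}),\,2^{N+2}/R\},\qquad \delta=(s+2^{N+1})^{-1},$$
$$\Theta(r)=\sum_{k=k_0}^N2^k\min(r,r_k),\qquad \theta(r)=\min\{Cr^2,\Theta(r)\}.$$
Let $\mu$ be the infimum over $z\in B_2$ of $f(z)-\langle x^*,z-x\rangle+\theta(\|z-x\|)$. Since $\Theta(r)\le2^{N+1}r$, testing at $z_0$ gives $\mu\le L+1$. It suffices to prove that $f(x)\le\mu$.

The function $\theta$ is the minimum of finitely many convex nondecreasing functions, namely $Cr^2$ and
$$\Theta_J(r)=\sum_{k\in J}2^kr+\sum_{k\notin J}2^kr_k,\qquad J\subset\{k_0,\dots,N\}.$$
For one of them, say $\omega$, replacing $\theta$ by $\omega$ leaves $\mu$ unchanged. Take a minimizing sequence $(v_n)$ for the problem with $\omega$ such that $\|v_n-x\|$ converges to some $r$. It is also minimizing for the problem with $\theta$, so $\omega(r)=\theta(r)\le M$. If $r=0$, lower semicontinuity gives $f(x)\le\mu$.

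Suppose that $r>0$. If $\omega$ is the quadratic, then $Cr\le2^{N+1}$. If $\omega=\Theta_J$, then $J\ne\emptyset$ because $\omega(r)\le M$. Moreover $\Theta_J(r)=\Theta(r)$, which forces $r\le r_j$ for $j=\max J$. In both cases $r\le R/2$, so Lemma 1.2(a) applies. It gives $(y_n,y_n^*)\in T$ with
$$\|y_n-x\|\to r,\qquad\|y_n^*-x^*\|\to\omega'(r),\qquad\langle y_n^*-x^*,y_n-x\rangle\to-\omega'(r)r .$$
By (2),
$$\omega'(r)\le\psi\big(s+1+\omega'(r)\big)\,r .$$
For the quadratic this gives $2C\le\psi(2^{N+3})$. For $\Theta_J$ we have $2^j\le\omega'(r)<2^{j+1}$, and it gives $2^j\le\psi(2^{j+2})r_j\le2^{j-1}$. Both are impossible. $\square$

The difference $u=g-f$ is defined on $\operatorname{dom}f$ and may take the value $+\infty$. We work with its truncation $w=\min(u,\Lambda)$, where $\Lambda\in\mathbb R$ is arbitrary.

**2.2. Lemma.** *For all $s,L,\Lambda$ there are $\delta,C>0$ such that*
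$$|w(x)-w(y)|\le\langle x^*-y^*,x-y\rangle+C\|x-y\|^2 \tag{3}$$
*whenever $(x,x^*),(y,y^*)\in T$, $x,y\in B_1$, $\|x^*\|,\|y^*\|\le s$, $f(x),f(y)\le L$ and $\|x-y\|\le\delta$. In case (II), inequality (3) holds with $C=\psi(s)$ and without the restrictions involving $L$ and $\delta$.*

*Proof.* The right side is nonnegative once $C\ge\psi(s)$. We may therefore assume that $u<\Lambda$ at one of the two points, so that $g\le L+\Lambda$ there. Lemma 2.1 then applies to both functions at both points. Add the inequality for $g$ at $x$, tested at $y$, to the inequality for $f$ at $y$, tested at $x$. This bounds $u(x)-u(y)$ as required, and we may exchange $x$ and $y$. In case (II), use (1) in place of Lemma 2.1. $\square$

The next lemma is the central step. It leads from a point of $\operatorname{dom}T$ to an almost critical point of a penalized function, with almost no change in $w$.

**2.3. Lemma.** *Let $K\ge1$, $c\in X$ and $\Phi=f+K\|\cdot-c\|$. Let $(x,x^*)\in T$ with $x\in B_1\cap\operatorname{dom}f$, and suppose that for some $\varepsilon_0>0$ the set*
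$$Z=\{z\in B_2:\Phi(z)\le\Phi(x)+\varepsilon_0\}$$
*lies in $B_1$. Then for every $\varepsilon>0$ there are $(y,y^*)\in T$ with $y\in Z$, and $p\in X^*$ with $\|p\|\le K$, such that*
$$\Phi(y)\le\Phi(x)+\varepsilon,\quad\|y^*+p\|\le K/4,\quad\langle p,y-c\rangle\ge K\|y-c\|-\varepsilon,\quad|w(y)-w(x)|\le\varepsilon .$$

*Proof.* Put $h=K\|\cdot-c\|$, $M=\Phi(x)-m+1$ and $\sigma_0=\|x^*\|+K+2$. Choose $S>2\sigma_0$ such that
$$\int_{\sigma_0}^{S/2}\frac{s\,ds}{\psi(3s)}>4M\ \text{ in case (I)},\qquad\int_{\sigma_0}^{S/2}\frac{ds}{\sqrt{\psi(3s)}}>7\sqrt M\ \text{ in case (II)}. \tag{4}$$
We then choose a small step $\lambda>0$, and after it a small tolerance $\tau>0$. Constants in $O(\tau)$ may depend on everything chosen before $\tau$.

*The descent.* Start with $(x_0,x_0^*)=(x,x^*)$, $p_0\in\partial h(x)$ and $\xi_0=x^*+p_0$. Given $x_{i-1}$, apply Lemma 1.2(a) on $B_2$ to the convex function $h+\|\cdot-x_{i-1}\|^2/(2\lambda)$. We obtain $(x_i,x_i^*)\in T$ and a subgradient $p_i$ of $h$ at a point close to $x_i$, so that $\|p_i\|\le K$. With $\sigma_i=\|x_i-x_{i-1}\|/\lambda$ and $\xi_i=x_i^*+p_i$, they can be chosen to satisfy

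$$\Phi(x_i)+\tfrac12\lambda\sigma_i^2\le\Phi(x_{i-1})+\tau, \tag{5}$$
$$\|\xi_i\|\le\sigma_i+\tau,\qquad\langle\xi_i,x_{i-1}-x_i\rangle\ge\lambda\sigma_i^2-\tau, \tag{6}$$
$$h(z)\ge h(x_i)+\langle p_i,z-x_i\rangle-\tau\qquad(z\in X). \tag{7}$$

The step is legitimate as long as $i\tau<\varepsilon_0$, since minimizing sequences then eventually lie in $Z$, as does $x_i$. Inequality (7) and the first part of (6) also hold for $i=0$.

Stop at the first $n\ge1$ for which $\sigma_n\le K/8$ or $\sigma_n>S$. If $\tau\le\lambda K^2/256$, every earlier step lowers $\Phi$ by at least $\lambda K^2/256$. Hence $n\le n_\lambda:=1+256M/(\lambda K^2)$. We require $n_\lambda\tau<\min(\varepsilon_0,\varepsilon,1)$. Then all the steps are legitimate, $f(x_i)\le\Phi(x)+1$, and (5) gives
$$\lambda\sum_{i=1}^n\sigma_i^2\le2M. \tag{8}$$

*Estimates for one step.* Lemma 2.1 at $x_{n-1}$, together with (5)–(7), gives
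$$(\tfrac12-C\lambda)\lambda\sigma_n^2\le(S+\tau)\lambda\sigma_n+2\tau,$$
where $C$ does not depend on $\lambda$ or $\tau$. So $\sigma_n\le3S$ if $\lambda$, and then $\tau$, are small enough. By (7) we have $\langle p_i-p_{i-1},x_i-x_{i-1}\rangle\ge-2\tau$, and therefore (6) gives
$$\langle x_i^*-x_{i-1}^*,x_i-x_{i-1}\rangle\le\lambda\sigma_i(\sigma_{i-1}-\sigma_i)+O(\tau). \tag{9}$$
If $\sigma_i>\sigma_{i-1}$, then $\sigma_i>K/8$. Combining (9) with (2) and dividing by $\lambda\sigma_i$, we get
$$\sigma_i-\sigma_{i-1}\le\psi(\sigma_i+K+1)\,\lambda\sigma_i+O(\tau). \tag{10}$$
This is trivially true when $\sigma_i\le\sigma_{i-1}$. In particular, we may assume that $\sigma_i\le\sigma_{i-1}+1$ for all $i\le n$.

*The case $\sigma_n>S$ does not occur.* Suppose it does. For $\sigma_0\le s\le S$, let $j(s)$ be the last index $j$ with $\sigma_j\le s$, and put
$$t(s)=\lambda\sum_{i>j(s)}\sigma_i,\qquad A(s)=\int_s^St(v)\,dv .$$
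Thus $t(s)$ is the length of the descent after the index $j(s)$. An index $i$ contributes to $t(v)$ only if $v<\sigma_i$, and $j(\cdot)$ is nondecreasing. Hence
$$A(s)\le\lambda\sum_{i>j(s)}\sigma_i^2\le2M. \tag{11}$$

Let $s\le S/2$. Sum (10) from $j(s)+1$ to the first index after $j(s)$ at which $\sigma_i>2s$. In this range $\sigma_i+K+1\le2s+K+2\le3s$, so $s\le\psi(3s)t(s)+O(\tau)$. For small $\tau$ it follows that
$$t(s)\ge\frac{s}{2\psi(3s)}\qquad(\sigma_0\le s\le S/2). \tag{12}$$
In case (I), inequalities (11) and (12) contradict (4).

In case (II), let $\sigma_0\le s\le S/2$ and $j=j(s)$. Apply (1) at $x_j$ with $x'=x_n$, noting that $\|x_n-x_j\|\le t(s)$. With (5)–(7) and (11) this gives
$$A(s)\le2\big(\Phi(x_j)-\Phi(x_n)\big)+O(\tau)\le2s\,t(s)+\psi(3s)t(s)^2+O(\tau)\le6\psi(3s)t(s)^2 .$$
The last step uses (12), both to bound $2s\,t(s)$ and to absorb $O(\tau)$. Now $A$ is Lipschitz and positive on $[\sigma_0,S/2]$, and $A'=-t$ almost everywhere. Hence
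$$\sqrt{2M}\ge\sqrt{A(\sigma_0)}\ge\int_{\sigma_0}^{S/2}\frac{t(s)\,ds}{2\sqrt{A(s)}}\ge\frac1{2\sqrt6}\int_{\sigma_0}^{S/2}\frac{ds}{\sqrt{\psi(3s)}},$$
which again contradicts (4).

*Conclusion.* We have shown that $\sigma_n\le K/8$. Take $(y,y^*,p)=(x_n,x_n^*,p_n)$. The first three assertions follow from (5), (6), and (7) with $z=c$. Each step has length at most $\lambda S$, so for small $\lambda$ Lemma 2.2 applies to it, with a constant $C$ independent of $\lambda$ and $\tau$. Since $\sigma_i(\sigma_{i-1}-\sigma_i)\le\frac12(\sigma_{i-1}^2-\sigma_i^2)$, summing (3) and using (9) and (8) yields
$$|w(y)-w(x)|\le\tfrac12\lambda\sigma_0^2+2CM\lambda+O(\tau).$$
This is at most $\varepsilon$ when $\lambda$, and then $\tau$, are small enough. $\square$

From now on we write $\rho(K)=K/(4\psi(2K))$.

**2.4. Lemma.** *In the situation of Lemma 2.3, suppose also that $c\in B_1\cap\operatorname{dom}f$, that $(c,c^*)\in T$ with $\|c^*\|\le K/4$, and that $Z\subset B(c,\rho(K))$. Then $u(x)=u(c)$.*

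*Proof.* Take $y,y^*,p$ from Lemma 2.3 and put $d=\|y-c\|\le\rho(K)$. Since $\|y^*\|\le2K$, inequality (2) gives
$$-\tfrac14Kd\le\langle y^*-c^*,y-c\rangle=\langle y^*+p-c^*,y-c\rangle-\langle p,y-c\rangle\le-\tfrac12Kd+\varepsilon .$$
Thus $d\le4\varepsilon/K$. By Lemma 2.2, $w(y)\to w(c)$ as $\varepsilon\to0$. Hence $w(x)=w(c)$ for every $\Lambda$. $\square$

**2.5. Lemma.** *In case (II), assume that $\dim X<\infty$. For every $\ell\in\mathbb R$ there is $r>0$ such that $u$ is constant, possibly equal to $+\infty$, on*
$$E(r,\ell)=\{x\in\operatorname{dom}T:\|x-\bar x\|\le r,\ f(x)\le\ell\}.$$
*If (Lin) holds, $r$ can be chosen independently of $\ell$.*

*Proof.* Suppose first that (Lin) holds. There is $\rho_0\in(0,R/2]$ such that $\rho(K)\ge\rho_0$ for arbitrarily large $K$. Put $r=\rho_0/4$, and use Lemma 1.2(b) to fix $(c,c^*)\in T$ with $c\in B(\bar x,r)\cap\operatorname{dom}f$. For $x\in E(r,\ell)$ and $\varepsilon_0=1$, the set $Z$ lies within $\rho_0/2+(\ell+1-m)/K$ of $c$. Lemma 2.4, with a suitable large $K$, gives $u(x)=u(c)$.

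In general we may assume that $\ell\ge f(\bar x)$. Put $M=\ell+3-m$ and $\Phi_k=f+2^k\|\cdot-\bar x\|$, and fix $k_0\ge0$ with $2^{-k_0}M\le R/10$. For $k\ge k_0$, the points of $B_2$ where $\Phi_k\le\ell+3$ lie in $B(\bar x,R/10)$.

Let $N>k_0$, $x\in E(2^{-N},\ell)$ and $0<\varepsilon\le1$, and put $\varepsilon'=\varepsilon/(N+1)$. We have $\Phi_N(x)\le\ell+1$. Starting from $x$, apply Lemma 2.3 successively to $\Phi_N,\Phi_{N-1},\dots,\Phi_{k_0}$, with $\varepsilon_0=1$ and tolerance $\varepsilon'$. This produces $(y_k,y_k^*)\in T$ for $k=N,\dots,k_0$ with
$$\Phi_k(y_k)\le\ell+2,\qquad\|y_k^*\|\le2^{k+1},\qquad|w(y_k)-w(x)|\le\varepsilon .$$
For $k<N$ we have $\Phi_k(y_k)\le\Phi_k(y_{k+1})+\varepsilon'$, that is,
$$2^k\|y_{k+1}-\bar x\|\le\Phi_{k+1}(y_{k+1})-\Phi_k(y_k)+\varepsilon' .$$
Summing gives
$$\sum_{k=k_0+1}^N2^k\|y_k-\bar x\|\le2M. \tag{13}$$
For a second point $x'\in E(2^{-N},\ell)$, let $y_k'$ be the corresponding points. We show that $u(x)=u(x')$ if $N$ is large enough.

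*Case (I).* By (Nag), choose $N$ with $\sum_{k=k_0+1}^N2^k\rho(2^{k+3})>12M$. Lemma 1.2(a) gives $c_k\in\operatorname{dom}T\cap B(\bar x,R/10)$ with $\Phi_k(c_k)\le\inf_{B_2}\Phi_k+\varepsilon'$. The same summation shows that the $c_k$ satisfy (13). Hence for some $k\in(k_0,N]$, with $K=2^{k+3}$,
$$\|y_k-\bar x\|+\|y_k'-\bar x\|+\|c_k-\bar x\|<\rho(K)/2 .$$

We apply Lemma 2.4 with starting point $c_k$, center $y_k$ and $\varepsilon_0=\varepsilon$. Note that $\|y_k^*\|\le K/4$. The choice of $c_k$ gives $f(z)\ge f(c_k)-\frac K8\|z-c_k\|-\varepsilon$ on $B_2$. So every $z\in Z$ satisfies
$$\|z-y_k\|\le\tfrac97\|c_k-y_k\|+\varepsilon\le\min\{\rho(K),R/2\},$$
provided that $\varepsilon$ is small in terms of $R$ and the finitely many possible values of $\rho(K)$. The lemma therefore gives $u(c_k)=u(y_k)$, and in the same way $u(c_k)=u(y_k')$. Thus $|w(x)-w(x')|\le2\varepsilon$. Since $N$ depends on neither $\varepsilon$ nor $\Lambda$, we conclude that $u(x)=u(x')$.

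*Case (II).* Here $u$ is finite on $\operatorname{dom}T$. Put $s=2^{k_0+1}$, $K=4(s+2R\psi(s))$, and
$$D=\{c\in B(\bar x,R/10):(c,c^*)\in T\text{ for some }c^*\text{ with }\|c^*\|\le s\}.$$
By (1), $f(z)\ge f(c)-\frac K4\|z-c\|$ for $c\in D$ and $z\in B_2$. Let $b,c\in D$ be distinct. Using this inequality at both points, we see that for small $\varepsilon_0$ the set $Z$ with starting point $b$ and center $c$ lies in $B(c,2\|b-c\|)$. By Lemma 2.4, $u(b)=u(c)$ whenever $2\|b-c\|\le\min\{\rho(K),R/2\}$.

Since $\dim X<\infty$, the set $D$ is totally bounded, and so $u(D)$ is finite. We have $y_{k_0}\in D$. Taking $\Lambda$ large and letting $\varepsilon\to0$, we obtain $u(x)\in u(D)$, and likewise $u(x')\in u(D)$.

Fix $\eta>0$ smaller than the distance between any two distinct elements of $u(D)$. By (KO), choose $N$ with
$$\sum_{k=k_0+1}^N\min\Big\{\frac\eta8,\ 2^k\sqrt{\frac{\eta}{2\psi(2^{k+1})}}\Big\}>4M .$$
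Put $d_k=\|y_k-y_k'\|$. By (13), $\sum_{k>k_0}2^kd_k\le4M$. So for some $k$ we have both $2^kd_k<\eta/8$ and $\psi(2^{k+1})d_k^2<\eta/2$. The last assertion of Lemma 2.2 gives
$$|w(y_k)-w(y_k')|\le2^{k+2}d_k+\psi(2^{k+1})d_k^2<\eta .$$
Taking $\Lambda$ large and letting $\varepsilon\to0$, we get $|u(x)-u(x')|\le\eta$. Therefore $u(x)=u(x')$. $\square$

**2.6. Proposition.** *Let $f$ and $g$ be potentials of $T$, and let $\bar x\in U\cap\operatorname{dom}f$. Suppose that $g(\bar x)<\infty$ or that $\operatorname{dom}T\subset\operatorname{dom}g$. If (I) holds, or if (II) holds and $\dim X<\infty$, then $f$ and $g$ agree near $\bar x$ at bounded levels. If in addition (Lin) holds, they agree near $\bar x$.*

*Proof.* If $\operatorname{dom}T\subset\operatorname{dom}g$, the constant in Lemma 2.5 is finite. Lemma 1.2(b) for $f$ and the lower semicontinuity of $g$ then give $g(\bar x)<\infty$. So in either case we may add a constant to $g$ and assume that $g(\bar x)=f(\bar x)$.

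The function $f\wedge g$ is a potential of $T$, and it satisfies (1) on $T$ when $f$ and $g$ do. Let $\ell>f(\bar x)$, and apply Lemma 2.5 to the pairs $(f\wedge g,f)$ and $(f\wedge g,g)$. For some $r>0$, both $f-f\wedge g$ and $g-f\wedge g$ are constant on
$$E=\{x\in\operatorname{dom}T:\|x-\bar x\|\le r,\ (f\wedge g)(x)\le\ell\}.$$
By Lemma 1.2(b), $E$ meets both $\operatorname{dom}f$ and $\operatorname{dom}g$. Hence the two constants are finite, and $g=f+\kappa$ on $E$ for some $\kappa\in\mathbb R$.

Let $\|x-\bar x\|<r$. If $f(x)<\ell$, then Lemma 1.2(b) and lower semicontinuity give $g(x)\le f(x)+\kappa$. If $g(x)<\ell$, they give $f(x)\le g(x)-\kappa$. Taking $x=\bar x$ shows that $\kappa=0$. It follows that $f(x)=g(x)$ whenever $(f\wedge g)(x)<\ell$. Under (Lin), $r$ does not depend on $\ell$. $\square$

We turn to the necessity of the three conditions.

**2.7. Lemma.** *Suppose that (Nag) fails. There is a continuous concave function $\varphi$ on $[0,\infty)$, of class $C^1$ on $(0,\infty)$, with $\varphi(0)=0$, $\varphi'>1$ and $\varphi'(0+)=\infty$, such that*
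$$r\psi(s)\ge100s\qquad\text{whenever } r>0 \text{ and } s\ge\varphi'(r).$$
*If (KO) fails, we can also arrange that $r^2\psi(s)\ge4$ for these $r$ and $s$.*

*Proof.* For $s>1$ put
$$a(s)=(s-1)^{-2}+200\int_{s/2}^\infty\frac{dv}{\psi(v)} .$$
Then $a(s)\ge100s/\psi(s)$, and $a$ is integrable at infinity by Fubini's theorem. If (KO) fails, add the term $4\int_{1/2}^1\psi(vs)^{-1/2}dv$. This term is continuous, nonincreasing, integrable at infinity, and at least $2/\sqrt{\psi(s)}$.

In either case $a$ is a decreasing homeomorphism of $(1,\infty)$ onto $(0,\infty)$, and its inverse is integrable at $0$. Let $\varphi$ be the primitive of this inverse with $\varphi(0)=0$. Then $s\ge\varphi'(r)$ means $r\ge a(s)$. $\square$

**2.8. Lemma.** *Let $X\ne\{0\}$. In each of the following cases there are lower semicontinuous functions $f,g$ and an open set $U\ni0$ such that $f(0)=g(0)=0$, $\partial f=\partial g$ on $U$, $f$ is $\psi$-lower nice on $U$, and the stated properties hold.*

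(a) *If (Lin) fails: $g$ is $\psi$-lower nice on $U$, and $f,g$ do not agree near $0$.*

(b) *If (Nag) fails: $f$ is finite and continuous, and $f,g$ do not agree near $0$ at bounded levels. If (KO) fails, $g$ can also be taken $\psi$-lower nice on $U$.*

(c) *If (Nag) fails and $\dim X=\infty$: $g$ is $\psi$-lower nice on $U$, and $f,g$ do not agree near $0$ at bounded levels. Moreover, $f$ is continuous on its closed connected domain, and $g$ is the sum of $f$ and a continuous linear functional.*

*Proof.* Fix $e\in X$ and $e^*\in X^*$ of norm one with $\langle e^*,e\rangle=1$. We write $t=\langle e^*,x\rangle$ and $t'=\langle e^*,x'\rangle$.

(a) Since $\psi(s)/s\to\infty$, the function $b(t)=\sup(\{0\}\cup\{s:t\psi(s)\le8s\})$ is finite and nonincreasing for $t>0$. Put
$$H(t)=\frac1t\sum_{n\ge1}\big(b(2^{-n})+1\big)\max(2-2^{n-1}t,0)^2\qquad(t>0).$$
The sum is locally finite, and $H$ is convex and $C^1$, with $H(0+)=\infty$. On $(0,1)$ we have $H\ge b+1$ and $-H'(t)\ge H(t)/t$.

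Let $f=g=0$ where $t\le0$, and let $f=H(t)$ and $g=H(t)+1$ where $t>0$. Take $U=\{|t|<1\}$. The common subdifferential is $\{0\}$ for $t<0$, $[0,\infty)e^*$ for $t=0$, and $\{H'(t)e^*\}$ for $t>0$. Only two cases of (1) are not immediate.

If $t'\le0<t$, put $s=-H'(t)>b(t)$ and $d=t-t'\ge t$. Then
$$H(t)+1+sd\le3sd\le\tfrac12\psi(s)d^2 .$$
If $t=0<t'$ and $s\ge0$, then $st'-\frac12\psi(s)t'^2$ is negative for $s>b(t')$, and it is at most $H(t')$ otherwise. Since $\|x-x'\|\ge|t-t'|$, both functions satisfy (1).

(b) Take $U=X$ and $f(x)=-\varphi(|t|)$, with $\varphi$ from Lemma 2.7. Let $g=f+1$ where $t>0$, and $g=f$ elsewhere. On each of the two open half-spaces the functions are convex and have the same derivative.

At a point $z$ of the hyperplane $t=0$, the vector $(0,-1)$ is Clarke tangent to both epigraphs. Indeed, from any point of the epigraph near $(z,0)$ we can descend by a small amount $\alpha$ while moving only $o(\alpha)$ away from the hyperplane, because $\varphi'(0+)=\infty$. For $g$, only points with $t\le0$ are involved, and we move in the direction $-e$. So both subdifferentials are empty on the hyperplane.

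Let $t\ne0$, $tt'\le0$, $s=\varphi'(|t|)$ and $d=\|x-x'\|\ge|t|+|t'|$. Concavity gives $\varphi(|t'|)\le\varphi(|t|)+s|t'|$. Hence
$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge-2sd\ge-\tfrac14\psi(s)d^2 .$$
Thus $f$ is $\psi$-lower nice. If (KO) fails, then $1\le\frac14\psi(s)d^2$, and $g$ is $\psi$-lower nice as well.

(c) By Riesz's lemma there are unit vectors $e_n\in\ker e^*$, each at distance $1$ from the span of its predecessors. Then $\|re_n-r'e_j\|\ge(r+r')/3$ for $n\ne j$ and $r,r'\ge0$. The projection $Px=x-\langle e^*,x\rangle e$ has norm at most $2$. Hence, for all real $q,q'$,
$$\|(qe+re_n)-(q'e+r'e_j)\|\ge(r+r')/6\qquad(n\ne j). \tag{14}$$
Enumerate the rationals as $(q_n)$, and consider the comb
$$\Gamma=\mathbb Re\ \cup\ \bigcup_n\{q_ne+re_n:r>0\}.$$
It is connected, and it is closed by (14). Let $f(x)=-\varphi(\|Px\|)$ on $\Gamma$ and $f=+\infty$ elsewhere. Put $g=f+e^*$ and $U=X$.

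Near a point $x=q_ne+re_n$ with $r>0$, the comb consists of a single tooth. There $f$ is convex and $g=f+q_n$, so
$$\partial f(x)=\partial g(x)=\{x^*:\langle x^*,e_n\rangle=-\varphi'(r)\}.$$
On the spine $\mathbb Re$, the vector $(0,-1)$ is Clarke tangent to $\operatorname{epi}f$. To descend by $\alpha$ from a nearby point of a tooth, we move $o(\alpha)$ outward along that tooth. From a point of the spine, we first move by at most $\alpha^2$ to the foot of a tooth. Thus $\partial_Cf$ and $\partial_Cg=\partial_Cf+e^*$ are empty on the spine, and $\partial f=\partial g$ everywhere.

To verify (1), let $x=q_ne+re_n$ with $r>0$, let $x^*\in\partial f(x)$, and put $s=\|x^*\|\ge\varphi'(r)>1$. By convexity we need only consider $x'\in\Gamma$ outside this tooth. Put $r'=\|Px'\|$ and $d=\|x-x'\|$, so that $d\ge(r+r')/6$ by (14). Then
$$g(x')-g(x)-\langle x^*,x'-x\rangle\ge-sr'-d-sd\ge-8sd\ge-\tfrac12\psi(s)d^2,$$
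because $\psi(s)d\ge\psi(s)r/6\ge16s$. The same estimate holds for $f$. Finally, $f=0$ and $g=e^*$ on the spine, so the functions do not agree near $0$ at bounded levels. $\square$

**2.9. Theorem.** *Let $X\ne\{0\}$ be a Banach space, $\partial$ an admissible subdifferential on $X$, and $\psi:[0,\infty)\to(0,\infty)$ nondecreasing. Consider all data $(f,g,U,\bar x)$ in which $f$ and $g$ are lower semicontinuous, $U$ is open, $\bar x\in U\cap\operatorname{dom}f$, $f$ is $\psi$-lower nice on $U$, and $\partial f=\partial g$ on $U$.*

(a) *The functions $f$ and $g$ agree near $\bar x$ for all such data if and only if (Lin) holds. This remains true if $g$ is also required to be $\psi$-lower nice on $U$.*

(b) *They agree near $\bar x$ at bounded levels for all such data if and only if (Nag) holds.*

(c) *Restrict to data in which $g$ is also $\psi$-lower nice on $U$. If $\dim X=\infty$, agreement near $\bar x$ at bounded levels holds for all these data if and only if (Nag) holds. If $\dim X<\infty$, it holds for all these data if and only if (KO) holds.*

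*Proof.* Let $T$ be the graph of $\partial f$ over $U$. It is $\psi$-hypomonotone, both functions are potentials of it, and both are finite on $\operatorname{dom}T$. Proposition 2.6 gives all the sufficiency statements, and Lemma 2.8 gives all the necessity statements. $\square$

For sufficiency in (a) and (b), inequality (2) may replace (1). The functions in Lemma 2.8(c) take the value $+\infty$, and we do not decide whether finite continuous functions can play the same role.

We close with a global form of the theorem and its consequence for composite functions.

**2.10. Corollary.** *Let $f$ be proper and lower semicontinuous, with connected epigraph. Suppose that each point of $\operatorname{dom}f$ has an open neighborhood on which $f$ is $\psi$-lower nice for some $\psi$ satisfying (Nag). Then every lower semicontinuous $g$ with $\partial g=\partial f$ on $X$ equals $f$ plus a constant. If $\dim X<\infty$ and $g$ is $\psi$-lower nice on the same neighborhoods, (KO) may replace (Nag).*

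*Proof.* By Theorem 2.9, the function $(x,a)\mapsto g(x)-f(x)$ is finite and locally constant on $\operatorname{epi}f$. Hence $g=f+\kappa$ on $\operatorname{dom}f$. If $g(x)<\infty$, Lemma 1.2(b) gives $x_n\to x$ in $\operatorname{dom}\partial g\subset\operatorname{dom}f$ with $f(x_n)=g(x_n)-\kappa$ bounded. So $x\in\operatorname{dom}f$. $\square$

**2.11. Corollary.** *Let $Y$ be a Banach space, $\phi$ a lower semicontinuous convex function on $Y$, and $F:X\to Y$ a continuous mapping with a Lipschitz derivative on an open convex set $U$. Put $f=\phi\circ F$. Suppose that every $x^*\in\partial f(x)$ with $x\in U$ can be written as*
$$x^*=\nabla F(x)^*y^*,\qquad y^*\in\partial\phi(F(x)),\qquad\|y^*\|\le\psi(\|x^*\|),$$
*where $\psi$ satisfies (Nag). Then every lower semicontinuous $g$ with $\partial g=\partial f$ on $U$ agrees with $f$ at bounded levels near each point of $U\cap\operatorname{dom}f$.*

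*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla F$. As in the proof of [4, Theorem 2.4],
$$f(x')-f(x)\ge\langle y^*,F(x')-F(x)\rangle\ge\langle x^*,x'-x\rangle-\tfrac L2\|y^*\|\,\|x'-x\|^2 .$$
So $f$ is $L\psi$-lower nice on $U$, and Theorem 2.9(b) applies. $\square$

Robinson's condition yields a linear bound on the multipliers [4, Lemmas 2.2 and 2.3]. For integration at bounded levels, a bound of order $\|x^*\|^2\log\|x^*\|$ is enough.
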